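# Non-separated minima of the kurtosis in blind source separation for imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels and Pinaud gave a local separability criterion for correlated complex sources and asked how global convergence results extend to that setting. We study this question in the noiseless plane-wave model of their geometrical optics regime, with scatterers on the resolution grid. Their criterion then holds exactly when no scatterer is the midpoint of two others. Under this condition, we prove that deflation by the gradient flow of the kurtosis, from uniformly random starts, almost surely recovers all sources if and only if no four scatterers form a (possibly flat) parallelogram. We then construct configurations of $N$ scatterers that satisfy the criterion, but for which the first extraction succeeds with probability at most $N^{-1/2+o(1)}$. We also find all local minima for a centrally symmetric set on a circle, and exhibit local minima on grids that mix all sources equally. For four scatterers, we show that neither an initialization near the singular vectors nor an exact line search removes the obstruction.

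## 1 Introduction

This article addresses a question left open by Bartels and Pinaud [2]. Their imaging method extracts the fields of individual scatterers by optimizing the kurtosis of a linear combination of the data. Since these fields are not independent, they introduce a quantity $M^{(s)}$ whose smallness is a *local* condition for separability. In the Random Geometrical Optics (RGO) regime, the condition essentially asks that the scatterers be resolved and that none be the midpoint of two others, a situation they call a 3-scatterer resonance.

They expect gradient methods to succeed without a good initial guess when $M^{(s)}$ and the noise are small, and they ask how the global convergence theorem of Douglas [5] carries over. They also observe that circles and crosses are hard to separate, and suggest that symmetry creates non-separated extrema.

For independent sources, the absence of spurious local extrema of the kurtosis contrast is classical [4, 10]. Spurious extrema are known for other contrasts [11] and for small samples [12]. The closest earlier work we know is that of LeBlanc, Fijalkow and Johnson [6], who study how temporal correlation of a source changes the stationary points of the constant modulus cost and their stability. Our sources are exactly uncorrelated and satisfy $M^{(s)}=0$. Identifiability under the vanishing of only some cross-cumulants is studied in [9]. In our examples the sources are always identifiable, and the difficulty lies in finding them.

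For plane waves, minimizing the kurtosis amounts to writing a constant as a sum of two squares of trigonometric polynomials. With a full interval of frequencies in one variable, this problem has no spurious local minimum [7], while sum-of-squares problems in several variables can have some [3]. These works do not estimate the probability of reaching such a minimum.

We have three objectives, all within the noiseless plane-wave model.

The first is to find what must be added to the criterion of [2] to obtain almost sure convergence of the deflation procedure. The answer is the absence of a *4-scatterer* resonance, namely a parallelogram, which $M^{(s)}$ does not detect.

The second, and main, objective is to show that failure can be the typical outcome. We construct configurations with $M^{(s)}=0$ for every source on which the gradient flow, started at random, converges to a non-separated local minimum with probability tending to one. Thus no smallness assumption on $M^{(s)}$ and the noise can guarantee a success probability bounded below independently of $N$.

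The third is to treat simple objects and the numerical choices of [2]. In particular, we confirm the explanation suggested there in the case of the circle.

Section 2 describes the model and states the two theorems. Section 3 deals with circles, grids, the initialization and the line search. The main theorem is proved in Appendix A.

## 2 Blind source separation

**Notation.** Vectors carry the Euclidean norm, and $\nabla=2\partial_{\bar c}$ is the real gradient on $\mathbb C^N$. Differential inequalities for Lipschitz functions are meant almost everywhere.

### 2.1 Generalities

As in the separability analysis of [2, Section 3.2.2], we omit the random phases and take a square camera of side $2L_C$. There is no noise. The scatterers lie at the points $\ell_{c,\rm out}\,m$, $m\in X$, where $\ell_{c,\rm out}$ is the resolution length and $X\subset\mathbb Z^2$ consists of $N$ points with positive first coordinate. In the camera variable $\theta=\pi\mathbf u/L_C$, the sources are
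$$s_m(\theta)=e^{im\cdot\theta},\qquad m\in X,$$
and $\mathbb E$ is the average over $[-\pi,\pi]^2$. A sufficiently fine regular pixel grid gives exactly the same moments up to order four.

We have $\mathbb E\{s\}=0$, $\mathbb E\{ss^T\}=0$ and $\mathbb E\{ss^*\}=I$. The only term of $M^{(s)}$ in [2, (1)] that can be nonzero is $\mathbb E\{s_as_b\bar s_m^2\}$, which equals one if $a+b=2m$ and zero otherwise. We call $X$ *resonance-free* if $a+b=2m$ has no solution in distinct points of $X$. This is equivalent to $M^{(s)}=0$ for every choice of the source to be extracted, and we assume it from now on.

A *parallelogram* is a set $\mathcal P$ of four distinct points with $m_1+m_3=m_2+m_4$. The points may be collinear.

After whitening, the data are $x=As$ with $A$ unitary. We write $y=w^*x=\sum_m c_ms_m$, and note that $w\mapsto c$ is an isometry. On the unit sphere, the kurtosis of $y$ is
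$$K(c)=\mathbb E\{|y|^4\}-2\|c\|^4=-\sum_{m}|c_m|^4+8\sum_{\mathcal P\subset X}\Re\big(c_{m_1}\bar c_{m_2}c_{m_3}\bar c_{m_4}\big).\tag{1}$$
A unit vector is *separated* if it has a single nonzero coordinate. Since $K+1=\mathbb E\{(|y|^2-1)^2\}$ and a trigonometric polynomial of constant modulus is a monomial, the separated vectors are exactly the global minimizers. Dilating $X$ by a positive integer does not change $K$, so the scatterers can be taken arbitrarily far apart.

By *descent* we mean the gradient flow of $K$ on the unit sphere. Each trajectory converges to a critical point, as for any real analytic function on a compact analytic manifold [8]. Up to a change of time, the descent is the radial projection of
$$\dot c=-\tfrac14\nabla K(c).\tag{2}$$
If (2) blows up, the new time $\int\|c\|^2dt$ diverges, so the limit of the descent is the limit of $c/\|c\|$ at blow-up.

Suppose that $X$ is a single parallelogram. Set
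$$z=(-c_{m_1},\bar c_{m_2},c_{m_3},\bar c_{m_4}),\qquad h_i=|z_i|^2,\qquad \Pi=z_1z_2z_3z_4 .$$
Then $K$ becomes $K_4(z)=-\sum_i h_i^2-8\Re\Pi$, which equals $-3/4$ on the torus
$$Z=\{z:\ |z_i|=\tfrac12\text{ for all } i,\ \Pi>0\}.$$
In the variables $c$, this is the sign pattern $(+,+,+,-)$ familiar from Rudin–Shapiro polynomials.

Let $z_*=(1,1,1,1)/2$. For $z/\|z\|$ near $Z$, let $v$ be the component of $(|z_i|)_i/\|z\|$ orthogonal to $z_*$, and set $\phi=\frac14\arg\Pi$ and $\delta(z)=(\|v\|^2+\phi^2)^{1/2}$. The variables $(v,\phi)$ are normal coordinates to $Z$ in the sphere, orthonormal along $Z$. On the sphere,
$$\sum_i h_i^2=\tfrac14+\|v\|^2+\mathcal O(\delta^3),\qquad K_4=-\tfrac34+\|v\|^2+4\phi^2+\mathcal O(\delta^3).\tag{3}$$
Thus $Z$ is a nondegenerate manifold of local minimizers, and it attracts a neighborhood of itself.

For a parallelogram $\mathcal P$ in a larger set $X$, we denote by $Z_{\mathcal P}$ the corresponding torus of vectors supported on $\mathcal P$. Its points are at angular distance at least $\pi/3$ from all separated vectors.

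### 2.2 Convergence results

Once $s_m$ has been extracted, deflation leaves the same problem with $X$ replaced by $X\setminus\{m\}$.

**Theorem 2.1.** *Let $X$ be resonance-free, and start each stage of the deflation at an independent uniform point of the unit sphere of the remaining problem. The descent converges almost surely to a separated vector at every stage if and only if $X$ contains no parallelogram.*

*Proof.* Without parallelograms, (2) gives $\frac{d}{dt}|c_m|^2=2|c_m|^4$. The largest coordinate is almost surely unique, and it blows up first. The same holds for every subset of $X$.

For the converse, let $\mu=1-|c_m|^2$. Each parallelogram term in (1) has at least three factors other than $c_m$, so $K=-1+2\mu+\mathcal O(\mu^{3/2})$. At every stage, each remaining source therefore attracts a nonempty open set. If $\mathcal P\subset X$ is a parallelogram, then with positive probability the first $N-4$ stages remove $X\setminus\mathcal P$. By (3), the next stage converges to $Z_{\mathcal P}$ with positive probability. ∎

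The failure probability obtained in this way may be very small. Our main result shows that it can be close to one at the first stage.

**Theorem 2.2.** *There are resonance-free sets $X_N$ of $N$ points with the following property. For every $\eta>0$ and all $N\ge N_0(\eta)$, with probability at least $1-N^{-1/2+\eta}$, the descent from a uniformly random unit vector converges to a local minimizer of $K$ that lies in $Z_{\mathcal P}$ for some parallelogram $\mathcal P\subset X_N$.*

In particular, at least $N^{1/2-o(1)}$ independent starts are needed on average to extract a single source.

The idea of the construction is as follows. Unrelated groups of scatterers evolve independently under (2), and the first group to blow up determines the limit. An isolated parallelogram is at a disadvantage in this race, since its kurtosis is $-3/4$ against $-1$ for a source. We attach to it many pairs of scatterers, whose collective response makes it grow as if its kurtosis were $-9/4$. Its competitors do no better than $-3/2$, and the exponent is $\frac{9/4}{3/2}-1=\frac12$. Once the parallelogram dominates, the pairs fade away and leave the trajectory on $Z_{\mathcal P}$.

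The tori reached in the proof are strict local minimum sets. For fixed $N$, the failure therefore survives sufficiently small steps and sufficiently small $C^2$ perturbations of $K$, such as weak phases or weak noise, with an arbitrarily small loss in probability. Indeed, the perturbed descent follows the exact one for a finite time, after which it cannot cross the barrier around the torus. We claim no uniformity in $N$ for this remark.

## 3 Applications to imaging

We now turn to simple objects, and then to the numerical procedure of [2].

### 3.1 Symmetric objects

Every subset of a circle is resonance-free.

**Proposition 3.1.** *Let $X$ consist of the endpoints of $n\ge2$ diameters of a circle. The local minimizers of $K$ are exactly the separated vectors and the points of the $n(n-1)/2$ tori $Z_{\mathcal P}$ associated with pairs of diameters.*

*Proof.* The diagonals of an inscribed parallelogram are diameters. Let $a_j,b_j$ be the coefficients at the ends of diameter $j$, and set $p_j=|a_j|^2+|b_j|^2$, $q_j=a_jb_j$ and $T=\sum_j q_j$. By (1),
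$$K=-\sum_j(p_j^2+2|q_j|^2)+4|T|^2,\qquad \sum_jp_j=1,\quad 2|q_j|\le p_j .$$
Every small feasible change of $(p_j,q_j)$ comes from a small change of $(a_j,b_j)$.

At fixed $T$, the function $K$ is strictly concave. A local minimizer thus cannot be interior to a feasible segment on which the three real quantities $\sum p_j$, $\Re T$, $\Im T$ are constant. A diameter with $2|q_j|<p_j$ provides three two-sided feasible directions, and one with $0<2|q_j|=p_j$ provides one. Hence either a single diameter is active, or two or three are active and all satisfy $q_j=p_je^{i\phi_j}/2$.

With one diameter, $K=-1+2|q_1|^2$, and the minimizer is separated. Otherwise,
$$K=-\tfrac32\sum_j p_j^2+\Big|\sum_j p_je^{i\phi_j}\Big|^2 .$$
Suppose three diameters are active. If the $q_j$ are real multiples of each other, the constraints have rank at most two and a forbidden segment exists. If not, stationarity in the phases forces $T=0$, so the $p_j$ are the sides of a nondegenerate triangle. We can then keep $T=0$ for all nearby $p$, and $-\frac32\sum p_j^2$ has no interior local minimum.

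With two diameters, the phases must be opposite. Then $K=-\frac12-p_1p_2$, so $p_1=p_2$, which gives $Z_{\mathcal P}$.

Conversely, let $\mu$ be the mass outside diameters 1 and 2. Near $Z_{\mathcal P}$, (3) gives
$$K\ge-\tfrac34(1-\mu)^2-4|q_1+q_2|\mu-\tfrac32\mu^2\ge-\tfrac34,$$
because $q_1+q_2$ vanishes on $Z_{\mathcal P}$. ∎

On a grid, a local minimizer can give the same weight to all the sources. Call an $n\times n$ unitary matrix *Hadamard* if all its entries have modulus $n^{-1/2}$. It is well known that these matrices minimize $\sum|C_{jk}|^4$ on the unitary group, see e.g. [1]. In the next statement, unitarity is not imposed.

**Proposition 3.2.** *Let $S$ be a set of $n\geq2$ positive integers whose sums $a+b$, $a\le b$, are distinct, and let $X=S\times S$. Then $X$ is resonance-free. Every Hadamard matrix, scaled to unit norm, is a local minimizer of $K$, with kurtosis $-2N^{-1/2}+N^{-1}$.*

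*Proof.* The first claim is checked in each coordinate. Regard $c$ as a matrix $C$, use the Frobenius norm, and normalize by $\|C\|^2=n$. Let $1+\alpha_j$ and $1+\beta_k$ be the row and column sums of $(|C_{jk}|^2)$.

In each coordinate, $a+b=a'+b'$ means $(a',b')=(a,b)$ or $(b,a)$, and the two cases coincide when $a=b$. Inclusion–exclusion gives
$$K=2\operatorname{tr}\big((CC^*)^2\big)-2\sum_j(1+\alpha_j)^2-2\sum_k(1+\beta_k)^2+\sum_{j,k}|C_{jk}|^4 .$$
Write $C=(I+B)^{1/2}U$ in polar form, and define $F$ by $|C_{jk}|^2=(1+\alpha_j+\beta_k)/n+F_{jk}$. Then $\operatorname{tr}B=\sum\alpha_j=\sum\beta_k=0$, and $F$ has zero row and column sums. With $d=\|\alpha\|^2+\|\beta\|^2$, we obtain
$$K=1-2n+2(\|B\|^2-d)+d/n+\|F\|^2 .$$
The matrix $D=\operatorname{diag}(\alpha)+U\operatorname{diag}(\beta)U^*$ satisfies $\operatorname{tr}(BD)=d$. Therefore
$$0\le\|B-D\|^2=\|B\|^2-d+2\sum_{j,k}\alpha_j\beta_k\big(|U_{jk}|^2-1/n\big).$$
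As $C$ tends to a Hadamard matrix, so does $U$, and the last sum is $o(d)$. Hence $K\ge1-2n$ nearby, with equality at Hadamard matrices. It remains to divide by $n^2=N$. ∎

### 3.2 Initialization by singular vectors

The simulations of [2] start from small random perturbations of the left singular vectors of the reflection matrix $\mathcal R$. Consider four identical scatterers at the corners of a rectangle, illuminated by fields with a real isotropic covariance $\gamma$. Suppose that $|\gamma|$ takes three different values at the two side lengths and at the length of the diagonal.

As the number $N_r$ of illuminations tends to infinity, $\mathcal R\mathcal R^*/N_r$ tends to a multiple of $G\Gamma G^*$. Here $G$ has orthogonal columns of equal norm, and $\Gamma$ is the covariance matrix of the illumination at the scatterers. The matrix $\Gamma$ has simple eigenvalues, with eigenvectors
$$\tfrac12(1,1,1,1),\quad \tfrac12(1,1,-1,-1),\quad\tfrac12(1,-1,-1,1),\quad\tfrac12(1,-1,1,-1).\tag{4}$$
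Up to phases, these are the coefficient vectors $c$ of the limiting singular vectors.

**Proposition 3.3.** *Let $X$ be a parallelogram, and let $c^0$ be a unimodular multiple of a vector in (4). For every $\xi\in\mathbb C^4$ outside one real hyperplane, and all $0<\varepsilon<\varepsilon_0(\xi)$, the descent from the direction of $c^0+\varepsilon\xi$ converges to $Z_{X}$.*

*Proof.* Let $\psi=\arg\Pi$ and $D=\max_{i,j}\log(h_i/h_j)$. At $c^0$ we have $\psi=\pi$ and $D=0$. We exclude the kernel of the differential of $\psi$. Initially, then, $D=\mathcal O(\varepsilon)$ and $|\tan(\psi/2)|=\mathcal O(1/\varepsilon)$.

Equation (2) reads $\dot z_i=(h_i+2\bar\Pi/h_i)z_i$. Use the time $\sigma=\int|\Pi|^{1/2}dt$ and the ratios $\lambda_i=h_i/|\Pi|^{1/2}$, whose product is one. Then
$$(\log h_i)'=2\lambda_i+\frac{4\cos\psi}{\lambda_i},\qquad \big(\log|\tan(\psi/2)|\big)'=-2\sum_i\frac1{\lambda_i}\le-8 .$$
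The first equation gives $D'\le6e^DD\le7D$ while $D$ is small. At $\sigma=\frac2{15}\log(1/\varepsilon)$, both $D$ and $\tan(\psi/2)$ are $\mathcal O(\varepsilon^{1/15})$. The trajectory is then in the basin of $Z$. ∎

### 3.3 Exact line search

When the kurtosis is prescribed to be negative, a step of RobustICA [12] minimizes $K$ over the whole great circle in the direction of the gradient. This global search can also be trapped.

**Proposition 3.4.** *Let $X$ be a parallelogram. For a nonempty open set of initial vectors, the distance from these iterates to $Z_X$ tends to zero.*

*Proof.* For a real unit vector $u\perp z_*$, consider the two great circles
$$z(\vartheta)=z_*\cos\vartheta+2^{-1/2}(u\pm iz_*)\sin\vartheta .$$
If $u=u_0=(1,1,-1,-1)/2$, then $z_1=z_2$ and $z_3=z_4$. Hence $K_4\ge-\frac12-4h_1h_3\ge-\frac34$, with equality only on $Z$. By (3) and compactness, for $u$ near $u_0$ all points of these circles with $K_4\le-3/4$ belong to $Z$.

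Fix such a $u$ with four distinct entries. The moduli $|z_i(\vartheta)|$ can then all be equal only if $\sin\vartheta=0$. So $\pm z_*$ are the only minimizers on the two circles.

Now let $z$ be close to $Z$, with $v/\|v\|$ close to $u$ and $\varrho=4|\phi|/\|v\|$ close to 1. By (3), its search circle is close to one of the above, up to a symmetry $z_i\mapsto\omega_iz_i$ with $|\omega_i|=1$ and $\prod\omega_i=1$. The minimizers on the search circle are therefore close to $\pm z$, where the restriction of $K_4$ is uniformly convex. Using (3) again, the step is
$$(v,\phi)\longmapsto\frac{3}{1+4\varrho^2}\,(\varrho^2v,-\phi)+\mathcal O(\delta^2).$$
It multiplies $\delta$ by at most $2/3$, and changes $v/\|v\|$ and $|\log\varrho|$ by $\mathcal O(\delta)$. These changes are summable, so our assumptions on $z$ persist if they hold initially with enough margin. ∎

## 4 Conclusion

In the plane-wave model, the criterion of [2] makes every source a nondegenerate minimizer, but it gives no control of the probability of finding one. Under that criterion, parallelograms are exactly the obstruction to almost sure success of deflation by gradient flow, and they can attract almost all initial data.

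Two questions remain open. We do not know whether other resonance-free configurations have a success probability smaller than every power of $N$. Also, Theorem 2.2 concerns the gradient flow. For the exact line search, we have proved failure only on an open set, for four scatterers.

## Appendix A. Proof of Theorem 2.2

We build $X_N$ from independent blocks, analyze the dynamics of one block, and then compare the blow-up times.

### A.1 Preliminaries

**The configuration.** Let $\Lambda=\log N$, $J=\lceil\Lambda^8\rceil$ and $\chi_i=(-1)^{i+1}$. We first work in a free abelian group.

A *block* has a *core* $m_1,\dots,m_4$, where $m_1,m_2,m_3$ are new generators and $\sum_i\chi_im_i=0$. For each $i<j$, it also has $J$ *pairs of type $ij$*,
$$(m_i+\chi_ig,\ m_j+\chi_jg),$$
each with its own new generator $g$. We give the index $i$ to $m_i$ and to the points $m_i+\chi_ig$. We take $\lfloor N/(12J+4)\rfloor$ blocks and add isolated new generators to reach $N$ points.

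Let us list the integer relations among these points of weight at most four, where the weight is the sum of the absolute values of the coefficients. A relation splits into one relation per block and involves no isolated point. To cancel its generator $g$, a pair must have coefficients $k(\chi_i,-\chi_j)$. It then contributes $k(\chi_im_i-\chi_jm_j)$ and has weight $2|k|$.

Write the contribution of the core as $\sum_i\nu_i\chi_im_i$. The relation holds exactly when
$$\nu+\sum_{\rm pairs}k(e_i-e_j)=l\,(1,1,1,1)\quad\text{for some } l\in\mathbb Z .$$
If $l\ne0$, then $\sum_i\nu_i=4l$, so the relation is that of the core. If $l=0$, a nonzero relation involves either one pair of type $ij$ together with $m_i,m_j$, or two pairs of the same type.

All these relations are parallelograms on four distinct points. Choose a homomorphism to $\mathbb Z^2$ that kills none of the finitely many other combinations of weight at most four, and translate the image into the right half-plane. This defines $X_N$. It is resonance-free and has only the parallelograms just listed.

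**The equations.** The function $K$ is a sum over the blocks and the isolated points, so (2) decouples. In a block, conjugate the coordinates of even index and change the sign of those of index 1. Denote the core coordinates by $z$ and those of a pair by $(a,b)$, and put
$$H=\|z\|^2,\qquad p=|a|^2+|b|^2,\qquad q=a\bar b .$$
Let $P_{ij}=P_{ji}$ and $T_{ij}$ be the sums of $p$ and $q$ over the pairs of type $ij$, and set $R_{ij}=z_i\bar z_j+T_{ij}$. We extend $T$ and $R$ to Hermitian matrices with zero diagonal. By (1), the block contributes
$$-Q(z)-\sum_{\rm pairs}(p^2+2|q|^2)+4\sum_{i<j}|R_{ij}|^2,\qquad Q(z)=2H^2-\sum_ih_i^2+8\Re\Pi .$$
Thus $\dot a=(|a|^2+2|b|^2)a-2R_{ij}b$ and $\dot b=(|b|^2+2|a|^2)b-2\bar R_{ij}a$, and
$$\dot z=\tfrac14\nabla Q(z)-2Rz=-\tfrac14\nabla K_4(z)-2Tz,\tag{5}$$
$$\dot p=2p^2+4|q|^2-8\Re(\bar R_{ij}q),\qquad \dot q=3pq-2pR_{ij}.\tag{6}$$
Since $2|q|\le p$,
$$-4|R_{ij}|p\le\dot p\le3p^2+4|R_{ij}|p .\tag{7}$$
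With $E=\sum_{\rm pairs}p^2$, summing (6) gives
$$\dot T_{ij}=-2P_{ij}R_{ij}+\mathcal O(E),\qquad\dot P_{ij}=-8\Re(\bar R_{ij}T_{ij})+\mathcal O(E).\tag{8}$$

By (3), $Q=\frac94-3\|v\|^2-4\phi^2+\mathcal O(\delta^3)$ on the sphere. Hence there are $\kappa,\delta_0\in(0,1)$ such that, along either of the vector fields $\frac14\nabla Q$ and $-\frac14\nabla K_4$,
$$\dot\delta\le-\kappa H\delta\qquad\text{when }\delta\le\delta_0 .\tag{9}$$
We take $\delta_0$ so small that $Q\ge2H^2$ and $h_i\geq H/8$ in this region.

**Lemma A.1.** *Every critical point of $Q$ on the unit sphere that is not in $Z$ satisfies $Q\le3/2$.*

*Proof.* A critical point with value $\lambda$ satisfies $(2-h_i-\lambda)z_i+2\prod_{j\ne i}\bar z_j=0$. If one coordinate vanishes, so does a second one, and $Q=2-\sum h_i^2\le3/2$.

Otherwise $h_i^2-(2-\lambda)h_i-2\bar\Pi=0$ for all $i$, so $\Pi$ is real. If $\Pi>0$, this quadratic has only one positive root, and $z\in Z$. If $\Pi<0$ and the $h_i$ are equal, then $Q=5/4$.

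In the remaining case, the $h_i$ take two values $h,h'$ with $hh'=2|\Pi|$ and $h+h'=2-\lambda$. If each were taken twice, we would have $|\Pi|=hh'$, which is impossible. If $h$ is taken three times, then $h'=4h$, so $h=1/7$ and $\lambda=9/7$. ∎

We call a block *trapped* if it blows up and its direction converges to a point of $Z\times\{0\}$. Let $W=\sum_{i<j}P_{ij}$.

**Lemma A.2.** *There is $\eta_0>0$, independent of $J$, with the following property. If $\delta\le\eta_0$ and $W\le\eta_0H$ at some time, then the block is trapped and blows up within a further time $1/H$.*

*Proof.* Set $\mu=W/H$. By (5), $\dot H=(\frac32+\mathcal O(\delta+\mu))H^2$. Since $-\Re(\bar R_{ij}T_{ij})\le|z_iz_j|P_{ij}/2$, equation (6) gives
$$\dot W\le3W^2+4\max_{i<j}|z_iz_j|\,W=(1+\mathcal O(\delta+\mu))HW .$$
While $\delta$ and $\mu$ are small, we therefore have, using (9),
$$\dot H\ge H^2,\qquad\dot\mu\le-H\mu/4,\qquad\dot\delta\le H(-\kappa\delta+C\mu).$$
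So $\delta+8C\mu$ decreases, exponentially in the time $\int H\,dt$. The lemma follows. ∎

The kurtosis decreases strictly along nonconstant trajectories. By the lemma, $Z\times\{0\}$ is therefore a strict local minimum set on the sphere of the block. It is also one on the whole sphere: if $\mu$ is the mass outside the block, then nearby $K\ge-\frac34(1-\mu)^2-\mu^2$, which exceeds $-3/4$ for small $\mu>0$.

### A.2 Dynamics of one block

Fix $\alpha\in(1,3/2)$. We call the initial data of a block *admissible* if, for all pairs and all $i<j$,
$$H\le\alpha\Lambda,\qquad p\le\alpha\Lambda,\qquad|P_{ij}-2J|+|T_{ij}|\le J/\Lambda,\qquad E\le40J .\tag{10}$$

**Lemma A.3.** *Consider admissible data along a sequence $N\to\infty$, with $z(0)/\sqrt\Lambda\to\zeta_0$. Let $t_*$ be the blow-up time of the block, and $\sigma_*\in(0,\infty]$ that of*
$$\zeta'=\tfrac14\nabla Q(\zeta),\qquad\zeta(0)=\zeta_0 .$$
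*Then $\liminf\Lambda t_*\ge\min(\sigma_*,1/(3\alpha))$. If $\sigma_*<1/(3\alpha)$, then $\Lambda t_*\to\sigma_*$ and the block is trapped for large $N$.*

*Proof.* Fix $0<\bar\sigma<1/(3\alpha)$, and $\iota>0$ with $3\alpha\bar\sigma e^{4\iota}<1$ and $e^{4\iota}\le3/2$. Write $\|R\|=\max|R_{ij}|$ and $I(t)=\int_0^t\|R\|$. As long as
$$t\le\bar\sigma/\Lambda,\qquad I(t)\le\iota,\tag{11}$$
integration of (7) gives $\frac23p(0)\le p(t)\le Cp(0)$ for every pair. Hence
$$J\le P_{ij}\le CJ,\qquad E\le CJ .$$
By (8), the derivative of $P_{ij}^2-4|T_{ij}|^2$ is $\mathcal O(J^2)$. Together with (10) and (11), this gives
$$P_{ij}=2\sqrt{J^2+|T_{ij}|^2}+o(J).\tag{12}$$
By (5), $\frac d{dt}(z_i\bar z_j)=\mathcal O(H^2+H\|R\|)$. So if also $H\le\varepsilon J$, for a small constant $\varepsilon>0$, then
$$\tfrac d{dt}\|R\|\le-J\|R\|+C(J+H^2).\tag{13}$$
Here and in Step 2, the constants $C$ do not depend on $\varepsilon$ or $N$.

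*Step 1: the core follows $\nabla Q$.* Fix $0<\sigma_0<\min(\sigma_*,\bar\sigma)$ and set $t_0=\sigma_0/\Lambda$. Follow the solution on $[0,t_0]$ while (11) holds and $H/\Lambda\le1+\max_{[0,\sigma_0]}\|\zeta\|^2$. By (10) and (13),
$$\|R(t)\|\le(2J/\Lambda)e^{-Jt}+\mathcal O(1),\qquad I(t)=\mathcal O(1/\Lambda).$$
Gronwall's lemma applied to (5) shows that $z(\sigma/\Lambda)/\sqrt\Lambda-\zeta(\sigma)\to0$ uniformly. For large $N$, neither restriction is therefore reached before $t_0$, and $R(t_0)=\mathcal O(1)$. As $\sigma_0$ and $\bar\sigma$ are arbitrary, this proves the lower bound on $t_*$.

Assume from now on that $\sigma_*<\bar\sigma<1/(3\alpha)$. We have $(\|\zeta\|^2)'=2Q(\zeta)$ and $\|\zeta_0\|^2\le\alpha$. Blow-up before time $1/(3\alpha)$ thus forces $Q(\zeta/\|\zeta\|)>3/2$ at some time. This quantity is nondecreasing, so the direction of $\zeta$ converges to $Z$ by Lemma A.1. Take $\sigma_0$ so close to $\sigma_*$ that
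$$\delta(\zeta(\sigma_0))<\delta_0/2,\qquad\sigma_0+2\|\zeta(\sigma_0)\|^{-2}<\bar\sigma .$$

*Step 2: the block becomes symmetric.* Set $r_{ij}=R_{ij}/(z_i\bar z_j)$ for $i\ne j$, so that $r_{ij}(t_0)\to0$. Follow the solution from $t_0$ while (11) holds and
$$H\le\varepsilon J,\qquad\delta\le\delta_0,\qquad\max|r_{ij}|\le\sqrt\varepsilon .$$
We show that, for $\varepsilon$ small and then $N$ large, this interval ends at a time $t_1$ with $H(t_1)=\varepsilon J$.

On the interval, $\dot H=2Q-4z^*Rz$ lies between $H^2$ and $5H^2$. Its length is thus at most $1/H(t_0)$, and $\int H^2dt\le\varepsilon J$. Integrating (13) gives $I\le C\varepsilon+o(1)$. So both inequalities in (11) remain strict.

Next, (5) reads $\dot z_i=g_iz_i$, where
$$g_i=2H-h_i+2\bar\Pi/h_i-2\sum_{j\ne i}r_{ij}h_j .$$
Since $E/H=o(J)$, equation (8) gives
$$\dot r_{ij}=-2P_{ij}r_{ij}+(g_i+\bar g_j)(1-r_{ij})+o(J).\tag{14}$$
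As $|g_i|\le CH$, we obtain $|r_{ij}|\le C\varepsilon+o(1)<\sqrt\varepsilon$.

It remains to control $\delta$. Let $\rho=\max|r_{ij}-r_{kl}|$, the maximum being over ordered pairs of distinct indices. It also bounds $|\Im r_{ij}|$, because $r_{ji}=\bar r_{ij}$. We have
$$\sum_{j\ne i}r_{ij}h_j=\tfrac34H\,\Re r_{12}+\mathcal O\big(H(\rho+\sqrt\varepsilon\,\delta)\big).$$
The first term on the right contributes only a radial vector to (5). By (9), for small $\varepsilon$,
$$\dot\delta\le H(-\kappa\delta/2+C_1\rho).\tag{15}$$
Moreover, $g_i=H(\frac94-\frac32\Re r_{12})+\mathcal O(H(\delta+\rho))$. From (12) and $|T_{ij}|=|z_iz_j|\,|1-r_{ij}|$, we also get
$$|P_{ij}-P_{kl}|\le CH(\delta+\rho)+o(J).$$
Subtracting two of the equations (14) then yields
$$\dot\rho\le J(-\rho+C\varepsilon\delta+o(1)).\tag{16}$$

Let $V=\max(\delta,4C_1\rho/\kappa)$. Where the first entry is the maximum, (15) gives $\dot V\le-\kappa HV/4$. Where the second is, (16) gives $\dot V\le J(-V/2+o(1))$ for small $\varepsilon$. For any fixed $\eta'>0$ and large $N$, we thus have $\dot V\le-\kappa HV/4$ whenever $V\ge\eta'$. Since $\dot H\le5H^2$,
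$$V(t)\le\max\Big\{\eta',\ V(t_0)\big(H(t_0)/H(t)\big)^{\kappa/20}\Big\}.$$
Hence $\delta$ stays below $\delta_0$, and $H(t_1)=\varepsilon J$. As $H(t_0)/H(t_1)\to0$ and $\eta'$ is arbitrary, we conclude that $\delta(t_1)\to0$ and $\rho(t_1)\to0$.

*Step 3: the pairs fade away.* The equations are invariant under multiplication of all coordinates of index $i$ by $\omega_i$, where $|\omega_i|=1$ and $\prod\omega_i=1$. Applying such symmetries and passing to a subsequence, we deduce from Step 2 and (12) that, at time $t_1$,
$$z_i/\sqrt J\to\sqrt h,\qquad T_{ij}/J\to-\tau,\qquad P_{ij}/J\to P=2\sqrt{1+\tau^2},$$
where $h=\varepsilon/4$ and $\tau>0$.

In the time $J(t-t_1)$, these rescaled variables solve (5) and (8) with errors $\mathcal O(E/J^2)$. Consider a bounded interval of this time on which they stay bounded. There $I$ increases by $\mathcal O(1)$, and $p(t_1)(t-t_1)=\mathcal O(\Lambda/J)$ for each pair. So (7) gives $p=\mathcal O(p(t_1))$, whence $E=\mathcal O(J)$ and the errors tend to zero.

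The rescaled variables therefore converge to the solution of the system without errors, uniformly on compact parts of its interval of existence. That solution stays symmetric and satisfies
$$h'=6h^2+12h\tau,\qquad\tau'=2P(h-\tau),\qquad P'=8\tau(h-\tau).$$
The identity $P^2-4\tau^2=4$ is preserved, and $\tau$ stays positive. Consequently $P'\le4Ph$ and
$$\big(\log(P/h)\big)'\le-2h .$$
In particular $\tau/h$ is bounded, so $h'/h^2$ lies between two positive constants. Thus $h$ blows up in finite time, $\int h=\infty$, and $P/h\to0$.

At some fixed rescaled time before this blow-up, we have $6P/(4h)<\eta_0/2$. Lemma A.2 applies at that time for large $N$. The block is therefore trapped, and $t_*=t_1+\mathcal O(1/J)$.

Every subsequence has a further subsequence to which this argument applies. So the block is trapped for all large $N$, and
$$\limsup\Lambda t_*\le\sigma_0+\|\zeta(\sigma_0)\|^{-2}.$$
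Letting $\sigma_0\uparrow\sigma_*$ completes the proof. ∎

### A.3 Conclusion

Choose $\beta\in(2\alpha/3,1)$ and $\sigma_1$ with $2/(9\beta)<\sigma_1<1/(3\alpha)$. Since $Q(z_*)=9/4$, the solution $\zeta$ issued from $\sqrt\beta\,z_*$ blows up at time $2/(9\beta)$. For large $N$, the following two statements hold.

(a) Every admissible block with $t_*\le\sigma_1/\Lambda$ is trapped.

(b) Every admissible block with $\|z(0)-\sqrt{\beta\Lambda}\,z_*\|\le1$ has $t_*\le\sigma_1/\Lambda$.

Indeed, a sequence of counterexamples would have a subsequence on which $z(0)/\sqrt\Lambda$ converges, contradicting Lemma A.3.

Now start (2) from independent standard complex Gaussian coordinates, so that the initial direction is uniform. With probability $1-\mathcal O(\Lambda^3N^{1-\alpha})$, every core, pair and isolated coordinate has squared norm at most $\alpha\Lambda$.

To obtain the other conditions in (10), multiply $p$, $q$ and $p^2$ by the indicator of $\{p\le\alpha\Lambda\}$. The resulting variables are $\mathcal O(\Lambda^2)$, and their means are respectively $2+o(1/\Lambda)$, $0$ and at most $6$. By Hoeffding's inequality, a sum of $J$ independent copies deviates from its mean by more than $J/(4\Lambda)$ with probability $\mathcal O(e^{-J/(C\Lambda^6)})=\mathcal O(e^{-\Lambda^2/C})$. All blocks are thus admissible with probability $1-\mathcal O(\Lambda^3N^{1-\alpha})$.

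Each core satisfies the inequality in (b) with probability $N^{-\beta+o(1)}$, and there are $N^{1-o(1)}$ independent cores. At least one of them satisfies it, except with probability $\exp(-N^{1-\beta+o(1)})$.

On the intersection of these events, the first blow-up occurs by time $\sigma_1/\Lambda$. It occurs in a block, since the isolated coordinates remain finite before time $1/(2\alpha\Lambda)$. This block is almost surely unique. Indeed, the blocks are independent, and the law of $t_*$ has no finite atom, because $t_*$ is homogeneous of degree $-2$ in the Gaussian initial data.

By (a), this block is trapped, while all other coordinates stay bounded. Hence $c/\|c\|$ converges to a point of $Z_{\mathcal P}$, where $\mathcal P$ is the core of the block. We saw after Lemma A.2 that this point is a local minimizer. The exceptional probability is $\mathcal O(\Lambda^3N^{1-\alpha})$, and the theorem follows by taking $\alpha$ close to $3/2$. ∎
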